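\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\norm}[1]{\Vert #1 \Vert_\infty}
\newcommand{\secref}[1]{Section~\ref{#1}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{\textbf{On Weak Convergence and the Bootstrap\\
for Persistence Landscapes:\\ An Elementary Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A persistence landscape turns a persistence diagram into a function,
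which can then be averaged over a sample. Chazal, Fasy, Lecci, Rinaldo, Singh,
and Wasserman showed that this average obeys a central limit theorem in the
supremum norm, and that the bootstrap gives a confidence band for its mean.
In this paper we prove both results, with no added assumptions, from the
Cauchy--Schwarz inequality and the central limit theorem in $\R^d$.
No entropy bound, chaining, or tightness criterion is needed.
\end{abstract}

\section*{Introduction}

Persistent homology describes a data set by the scales at which its topological
features appear and disappear. The \emph{persistence landscape} of
\cite{bubenik} encodes these scales in a $1$-Lipschitz function $\cL$.
Given $n$ independent landscapes with a common distribution, we estimate their
mean $\mu$ by their average $\overline{\cL}_n$, and we want to bound the
error at all scales at once.

The main theorem of \cite{source}, their Theorem~2.4, says that the process
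$\G_n=\sqrt n\,(\overline{\cL}_n-\mu)$ converges in distribution, in the
supremum norm, to a Gaussian process. Their Theorem~2.5 deduces a bootstrap
\emph{confidence band} for $\mu$. At finitely many scales, the convergence is
the ordinary central limit theorem. The whole difficulty is to control $\G_n$
between those scales, since its Lipschitz constant can be of order $\sqrt n$.

The original proof leaves this step to the uniform entropy theorem
\citep[Theorem~2.5]{kosorok}, which rests on symmetrization, sub-Gaussian
maximal inequalities, and chaining. The band then requires the bootstrap theorem
of \cite{ginezinn}. The later extensions by \cite{berry} and \cite{garcia} also
go through uniform entropy. Older general theorems can replace it, as we
discuss in \secref{ss:discussion}, but again the difficult step is inside the
theorem that is quoted.

Here we carry out that step directly. Sum the squared increments of $\G_n$ along
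a grid and divide by the mesh. By Cauchy--Schwarz, this one random variable
controls the increment between \emph{every} pair of grid points. Its
expectation is a sum of variances, so it does not depend on $n$, and it stays
bounded as the grid is refined. The same estimate applies to the Gaussian limit
and to the bootstrap process. The estimate is a finite-difference form of a
classical Sobolev inequality; our point is that the theorem needs nothing more.

We fix notation and state the textbook facts that we use in
\secref{sec:background}. We prove the main theorem in \secref{ss:weak} and
derive the confidence band in \secref{ss:band}. In \secref{ss:discussion}, we
compare the argument with other proofs and give the sources of its ideas.

\section{Background}\label{sec:background}

We first recall the setting of \cite{source}, and then the probability that we
take for granted.

\subsection{Persistence Landscapes}

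Fix $0<T<\infty$. A $T$-bounded persistence diagram $\cP$ is a countable
multiset of pairs $(b,d)$ with $0\le d\le b\le T$. For a fixed integer
$k\ge1$, its $k$th landscape is
\[
 \cL(t)=\underset{(b,d)\in\cP}{\text{kmax}}\ \max\{0,\min(t-d,\,b-t)\}.
\]
Here kmax is the $k$th largest value, that is, the supremum over all choices of
$k$ points of the smallest of their $k$ values; it is zero if $\cP$ has fewer
than $k$ points. Minima and suprema preserve Lipschitz constants, so
\begin{equation}\label{eq:lip}
 |\cL(t)-\cL(s)|\le|t-s|, \qquad \cL(t)=0 \ \text{ for } t\notin(0,T).
\end{equation}
We use no other property of landscapes.

Let $P$ be any distribution on $T$-bounded diagrams under which each $\cL(t)$ is
measurable. Let $\cL_1,\cL_2,\dots$ be the landscapes of independent draws from
$P$, and set
\[
 \mu(t)=\E\,\cL_1(t),\qquad
 \kappa(s,t)=\E[\cL_1(s)\cL_1(t)]-\mu(s)\mu(t),
\]
\[
 \overline{\cL}_n=\frac1n\sum_{i=1}^n\cL_i,\qquad
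 \G_n=\sqrt n\,(\overline{\cL}_n-\mu).
\]
By \eqref{eq:lip}, $\mu$ and $\kappa$ are continuous. The \emph{Brownian bridge}
$\G$ associated with $P$ is the centered Gaussian process on $[0,T]$ with
covariance $\kappa$. We assume nothing about its paths.

\subsection{Convergence in Distribution}

A process with continuous paths is a Borel random element of the separable
space $C[0,T]$, with the supremum norm $\norm{\cdot}$. We write $\dto$ for
convergence in distribution. Since $C[0,T]$ sits isometrically in
$\ell^\infty[0,T]$, convergence in the first space implies convergence in the
second, which is the formulation used for empirical processes.

Besides the strong law of large numbers, Slutsky's lemma, and the continuous
mapping theorem, we use three standard facts; see Lemma~18.9,
Proposition~2.27, and Lemma~2.11 of \cite{vdv}.
\begin{enumerate}
\item[(A)] In a metric space, $Z_n\dto Z$ if and only if
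$\E\phi(Z_n)\to\E\phi(Z)$ for every bounded $1$-Lipschitz function $\phi$.
\item[(B)] For each $n$, let $Y_{n1},\dots,Y_{nn}$ be i.i.d.\ vectors in $\R^d$,
bounded by a constant that does not depend on $n$. If their covariance matrix
tends to $\Sigma$, then $n^{-1/2}\sum_i(Y_{ni}-\E Y_{ni})\dto N(0,\Sigma)$.
\item[(C)] If real random variables satisfy $X_n\dto X$ and $X$ has no atoms,
then $\sup_q|\Prob(X_n\ge q)-\Prob(X\ge q)|\to0$.
\end{enumerate}
Fact (C) is needed only for the confidence band.

\subsection{The Bootstrap}\label{ss:boot}

Draw $\cL_1^*,\dots,\cL_n^*$ with replacement from $\cL_1,\dots,\cL_n$, call
their average $\overline{\cL}_n^{\,*}$, and set
$\G_n^*=\sqrt n\,(\overline{\cL}_n^{\,*}-\overline{\cL}_n)$. Let
$\hat\theta_1^*,\dots,\hat\theta_B^*$ be the values of $\norm{\G_n^*}$ in $B$
independent repetitions. The bootstrap tail function and its Monte Carlo
estimate are
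\[
 S_n(q)=\Prob\bigl(\norm{\G_n^*}\ge q \mid \cL_1,\dots,\cL_n\bigr),\qquad
 \widetilde S_n(q)=\frac1B\sum_{j=1}^B I(\hat\theta_j^*\ge q).
\]
For $0<\alpha<1$, the critical value and the band are
\[
 q_\alpha=\inf\{q:\widetilde S_n(q)\le\alpha\},\qquad
 C_n(t)=\Bigl[\overline{\cL}_n(t)-\frac{q_\alpha}{\sqrt n},\
              \overline{\cL}_n(t)+\frac{q_\alpha}{\sqrt n}\Bigr].
\]
\cite{source} take $B$ large and neglect the Monte Carlo error. We allow any
sequence $B=B_n\to\infty$, and also $B=\infty$, by which we mean
$\widetilde S_n=S_n$.

\section{Limit Theorems for Landscapes}

In this section, we prove one inequality and apply it to $\G_n$, to $\G$, and
to $\G_n^*$.

\subsection{Weak Convergence}\label{ss:weak}

Let $\delta_m=T2^{-m}$, let $\Gamma_m=\{0,\delta_m,2\delta_m,\dots,T\}$, and let
$\Gamma=\bigcup_m\Gamma_m$.

\begin{lemma}\label{lem:key}
Let $Z$ be a process on $[0,T]$ with $\E(Z(t)-Z(s))^2\le(t-s)^2$ for all $s,t$.
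Then $Z$ has a continuous version, and there is a random variable $V\ge0$ with
$\E V\le T$ such that this version satisfies, almost surely,
\begin{equation}\label{eq:holder}
 (Z(t)-Z(s))^2\le V\,|t-s| \qquad\text{for all } s,t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Set
\[
 V_m=\frac1{\delta_m}\sum_{j=1}^{2^m}
      \bigl(Z(j\delta_m)-Z((j-1)\delta_m)\bigr)^2,
 \qquad V=\liminf_{m\to\infty}V_m .
\]
Then $\E V_m\le2^m\delta_m=T$, so $\E V\le T$ by Fatou's lemma. For $s<t$ in
$\Gamma_m$, the difference $Z(t)-Z(s)$ is a sum of $(t-s)/\delta_m$ of the
increments in $V_m$. Hence $(Z(t)-Z(s))^2\le(t-s)V_m$ by Cauchy--Schwarz. The
grids are nested, so letting $m\to\infty$ gives \eqref{eq:holder} for
$s,t\in\Gamma$. As $V<\infty$ almost surely, the restriction of $Z$ to $\Gamma$
extends to a continuous function on $[0,T]$ satisfying \eqref{eq:holder}. The
extension is a version of $Z$, because $Z(s)\to Z(t)$ in probability as
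$s\to t$.
\end{proof}

If $Z$ already has continuous paths, then the extension is $Z$ itself.

\begin{theorem}[Weak Convergence; Theorem 2.4 in \citealp{source}]\label{th:clt}
The Brownian bridge $\G$ has a continuous version, and $\G_n\dto\G$ in $C[0,T]$.
\end{theorem}

\begin{proof}
Let $Z$ be $\G_n$ or $\G$. Both are centered with covariance $\kappa$, so by
\eqref{eq:lip},
\begin{equation}\label{eq:incr}
 \E(Z(t)-Z(s))^2=\Var\bigl(\cL_1(t)-\cL_1(s)\bigr)\le(t-s)^2 .
\end{equation}
Thus Lemma~\ref{lem:key} applies, and we may take $\G$ continuous. Let $\pi_mZ$
be the piecewise linear interpolant of $Z$ on $\Gamma_m$. Its value at $t$ is a
convex combination of values of $Z$ at points within $\delta_m$ of $t$, so
\eqref{eq:holder} gives
\begin{equation}\label{eq:approx}
 \E\norm{Z-\pi_mZ}\le\E\sqrt{V\delta_m}\le\sqrt{T\delta_m}.
\end{equation}
Hence, for every bounded $1$-Lipschitz $\phi\colon C[0,T]\to\R$,
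\begin{equation}\label{eq:compare}
 |\E\phi(\G_n)-\E\phi(\G)|\le2\sqrt{T\delta_m}
   +|\E\phi(\pi_m\G_n)-\E\phi(\pi_m\G)| .
\end{equation}
Now $\phi(\pi_mZ)$ is a bounded continuous function of the finite vector
$(Z(t))_{t\in\Gamma_m}$. By (B), the last term tends to zero as $n\to\infty$.
Let $m\to\infty$ and apply (A).
\end{proof}

\subsection{Confidence Bands}\label{ss:band}

The bound \eqref{eq:approx} is the same for every $P$. In particular it holds for
the empirical distribution, so the bootstrap needs no new argument.

\begin{corollary}[Bootstrap Convergence]\label{cor:boot}
For almost every sequence $\cL_1,\cL_2,\dots$, we have $\G_n^*\dto\G$ in
$C[0,T]$, conditionally on that sequence.
\end{corollary}

\begin{proof}
By the strong law of large numbers, almost surely
\[
 \frac1n\sum_{i=1}^n\cL_i(s)\cL_i(t)-\overline{\cL}_n(s)\overline{\cL}_n(t)
 \longrightarrow\kappa(s,t)
\]
for all of the countably many pairs $s,t\in\Gamma$. Fix such a sequence. Then
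$\G_n^*$ is the process $\G_n$ formed from the empirical distribution in place of
$P$, so it satisfies \eqref{eq:approx}. Therefore \eqref{eq:compare} holds with
$\G_n^*$ in place of $\G_n$. Its last term tends to zero by (B), since the left
side of the display above is the covariance of $\cL_1^*(s)$ and $\cL_1^*(t)$.
Again let $m\to\infty$ and apply (A).
\end{proof}

To pass from distributions to coverage probabilities, we need to know that
$\norm{\G}$ has no atoms. This step is implicit in \cite{source}. The fact is
known \citep[see][]{ylvisaker,tsirelson}, and we prove it to keep the paper
self-contained. We cannot assume a positive lower bound on the variance, since
$\kappa(0,0)=0$.

\begin{lemma}\label{lem:atoms}
If $\kappa(t,t)>0$ for some $t$, then $\norm{\G}$ has no atoms.
\end{lemma}

\begin{proof}
Let $U=\{u:\kappa(u,u)>0\}$. Each $u\in U$ has a compact neighborhood $J$ on which
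$h=\kappa(\cdot,u)/\kappa(u,u)$ is positive. The process $R=\G-\G(u)h$ is jointly
Gaussian with $\G(u)$ and uncorrelated with it, hence independent of it. For
fixed $R$, the function $x\mapsto\max_J(R+xh)$ is strictly increasing, so it
takes any given value at most once. Since $\G(u)$ has a density, Fubini's theorem
shows that $\max_J\G$ has no atoms. By symmetry, neither does $\max_J(-\G)$.

Countably many of these neighborhoods $J$ cover $U$. Almost surely, $\G$ vanishes
on a countable dense subset of $[0,T]\setminus U$, and so on all of that set.
As $U$ is nonempty, $|\G|$ then attains its maximum at a point of $U$. Thus
$\norm{\G}$ almost surely equals one of the countably many variables
$\max_J(\pm\G)$, none of which has an atom.
\end{proof}

\begin{theorem}[Confidence Band; Theorem 2.5 in \citealp{source}]\label{th:band}
The band of \secref{ss:boot} satisfies
\[
 \lim_{n\to\infty}\Prob\bigl(\mu(t)\in C_n(t)\text{ for all }t\in\R\bigr)
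 \ge1-\alpha .
\]
The limit equals $1-\alpha$ if $\kappa(t,t)>0$ for some $t$, and equals $1$
otherwise.
\end{theorem}

\begin{proof}
If $\kappa(t,t)=0$ for all $t$, then by continuity every $\cL_i$ equals $\mu$
almost surely. In that case $q_\alpha=0$ and the band covers $\mu$.

Otherwise, set $\hat\theta_n=\norm{\G_n}$ and $S(q)=\Prob(\norm{\G}\ge q)$. The
band covers $\mu$ exactly when $\hat\theta_n\le q_\alpha$. The function
$\widetilde S_n$ is a nonincreasing, left-continuous step function with finitely
many jumps. This is true for $B=\infty$ too, since there are finitely many
resamples. So $\{q:\widetilde S_n(q)\le\alpha\}=(q_\alpha,\infty)$, and the band
covers $\mu$ exactly when $\widetilde S_n(\hat\theta_n)>\alpha$. Write
\[
 \widetilde S_n(\hat\theta_n)
 =S(\hat\theta_n)+(S_n-S)(\hat\theta_n)+(\widetilde S_n-S_n)(\hat\theta_n).
\]
By Lemma~\ref{lem:atoms}, $S$ is continuous. By Theorem~\ref{th:clt}, the first
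term therefore converges in distribution to $S(\norm{\G})$, which is uniform on
$[0,1]$. The second term tends to zero almost surely, by
Corollary~\ref{cor:boot} and (C). Given the data, the third term has mean zero
and variance at most $1/(4B)$, so it tends to zero in probability. Hence
$\widetilde S_n(\hat\theta_n)$ is asymptotically uniform on $[0,1]$, and
$\Prob(\widetilde S_n(\hat\theta_n)>\alpha)\to1-\alpha$.
\end{proof}

\begin{example}[A Single Resample]
The convention that $B$ is large cannot be dropped. Suppose that $B=1$ and that
$\kappa(t,t)>0$ for some $t$. Then $q_\alpha=\hat\theta_1^*$, and the coverage
probability is $\E\,S_n(\hat\theta_n)$. By the proof above, this tends to $1/2$,
whatever the value of $\alpha$.
\end{example}

\subsection{Discussion}\label{ss:discussion}

We have proved the two landscape theorems of \cite{source} for every distribution
on countable $T$-bounded diagrams and every fixed level $k$. The confidence set
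for diagrams in that paper rests on a separate result, quoted there from
other work, and we have not treated it.

Apart from uniform entropy, we know three ways to obtain Theorem~\ref{th:clt} by
citation. The first is the central limit theorem for Lipschitz processes of
\cite{jainmarcus}, which is itself proved with metric entropy. The second is to
insert \eqref{eq:incr} into Kolmogorov's moment criterion for tightness
\citep[Theorem~12.3]{billingsley}; \cite{hahn} determined exactly which
second-moment bounds on increments imply the central limit theorem. Written out,
this route needs chaining or a recursive maximal inequality, followed by the
theorems of Arzel\`a--Ascoli and Prokhorov. The third, and the closest to ours,
is to view landscapes as elements of the Sobolev space $H^1$, apply the central
limit theorem in Hilbert space, and embed $H^1$ in $C[0,T]$. For the link between
Sobolev spaces and Donsker classes, see \cite{marcus}. That route needs weak
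derivatives and an infinite-dimensional limit theorem, and a further version of
the limit theorem for the bootstrap. Our proof keeps only the inequality behind
the embedding, in a form that involves finite sums. It never shows convergence in
$H^1$, because the bound $\E V\le T$ already reduces the problem to $\R^d$.

The ingredients are classical. The sums $V_m$ are those by which \cite{riesz}
characterized integrals of square-integrable functions. Bounding the modulus of
continuity of a process by a single random energy with finite mean is the method
of \cite{grr}. Inequality \eqref{eq:compare} is the usual approximation argument
\citep[Theorem~4.2]{billingsley}, and conditioning on all but one Gaussian
coordinate, as in Lemma~\ref{lem:atoms}, is a standard way to study Gaussian
maxima.

Since only \eqref{eq:lip} was used, the proofs also cover the silhouettes of
\cite{silhouettes}. They do not give the rates of convergence obtained in that
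paper on intervals where the variance is bounded below. They also use the fact
that the scale is one-dimensional. In higher dimensions, finite energy does not
imply continuity, so the argument does not carry over as it stands to the
multiparameter landscapes of \cite{garcia}.

\end{document}
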